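\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\ad}{\operatorname{ad}}

\title{Convergence and divergence of complete averaging for analytic control-affine systems with application to extremum seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lie bracket approximations of a control-affine system with fast periodic inputs are the partial sums of a series, whose sum is called the complete averaged system. This paper gives a necessary and sufficient condition for convergence. We consider real-analytic vector fields for which some Lie bracket system has an exponentially stable equilibrium, or a nondegenerate equilibrium at which the Lie algebra rank condition holds. We prove that the series converges near the equilibrium, at some frequency and for a nonmeager set of zero-mean inputs, if and only if the vector fields generate a finite-dimensional Lie algebra. If the rank condition holds everywhere and the dimension is infinite, then the series diverges at any given point and frequency for Baire-generic inputs. For the basic extremum seeking loop with an analytic cost having a strict local minimum, the convergent case occurs only in one variable, and only when the cost is a parabola, a cosine or a hyperbolic cosine. For the scalar loop with the usual sine and cosine dithers, we prove separately that almost every polynomial cost of each degree $d\ge3$ gives divergence at almost every point and at every frequency.
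\end{abstract}

\section{Introduction}

\subsection{Lie bracket approximation and complete averaging}

Extremum seeking control (ESC), motion planning and vibrational control lead to control-affine systems
\begin{equation}\label{eq:sys}
\dot x=b_0(x)+\sum_{i=1}^m\omega^{p_i}u_i(\omega t)\,b_i(x),
\end{equation}
where $x\in\R^n$, $\omega>0$, $p_i\in(0,1)$, and the inputs $u_i$ are $T$-periodic with zero mean. Rational frequency ratios are absorbed in the $u_i$. For large $\omega$ the motion is governed by the Lie brackets $[b_i,b_j]=Db_j\,b_i-Db_i\,b_j$ and their iterates. The limit theorems of \cite{KJ,SL} were brought to ESC in \cite{DSEJ}, which introduced the first-order Lie bracket system (LBS) as a design tool. The authors of \cite{Labar} used a second-order LBS. Pokhrel and Eisa \cite{PE} identified these approximations with successive orders of averaging, and higher orders have since been used to speed up ESC at flat minima \cite{GE}.

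In this framework the LBSs are the truncations of
\begin{equation}\label{eq:complete}
\dot z=\sum_{r=1}^\infty L_r(z),
\end{equation}
where $L_r$ is a combination of brackets of length $r$. System \eqref{eq:complete} is called the \emph{complete averaged system}. The series is the formal logarithm of the period map of \eqref{eq:sys}, divided by the period. The nonlinear Floquet theory of \cite{Sar,VB,MET,PE} reduces the stability of \eqref{eq:sys} to that of an autonomous system when the period map has a logarithm, and \eqref{eq:complete} is the formula it offers for that system.

\subsection{Convergence of the chronological logarithm}

The series in \eqref{eq:complete} is also known as the chronological logarithm \cite{AG}, the Magnus expansion \cite{Magnus} and the continuous Baker--Campbell--Hausdorff series \cite{Chen,Str}. It converges for small inputs when the vector fields lie in a finite-dimensional or, more generally, a Banach Lie algebra \cite{AG}. For general analytic fields, averaging to a suitable finite order is exponentially accurate \cite{Nei,GV}, but this does not imply convergence.

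The closest earlier work is that of Beauchard, Le Borgne and Marbach \cite[Section 5.2]{BLM}. They review the positive results for nilpotent and linear dynamics, and construct arbitrarily small analytic fields whose Magnus expansion diverges. The difficulty is specific to the logarithm, since the Chen--Fliess series \cite[Section 5.1]{BLM} and Sussmann's infinite product \cite{LM} both converge locally for analytic fields. Thus the literature offers sufficient conditions and specially constructed counterexamples. We know of no result that characterizes convergence for a given family $b_0,\dots,b_m$, such as that of an ESC loop.

\subsection{Motivation and contribution}

A question raised in \cite{PE} is how far one should go in the hierarchy of LBSs. Before choosing an order, one would like to know whether the hierarchy has a limit at a fixed frequency. The inputs of \eqref{eq:sys} have zero mean and the drift has a constant coefficient, so one might hope for cancellations that produce convergence beyond the classical cases.

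Theorem~\ref{thm:main} shows that, for generic inputs, no such cancellation occurs in the analytic systems that Lie bracket methods can stabilize exponentially. Suppose that some LBS, of any order and for any inputs, has an exponentially stable equilibrium. Then convergence near that equilibrium for a nonmeager set of inputs forces the Lie algebra to be finite-dimensional. Under the Lie algebra rank condition, any nondegenerate equilibrium will do. If the rank condition holds everywhere, convergence at a single point already forces the same conclusion. Examples 1 and 2 show that the hypothesis on the equilibrium cannot be omitted.

Corollary~\ref{cor:esc} applies the criterion to the basic ESC loop and classifies all analytic costs with a strict local minimum, however flat. These results concern generic inputs and do not decide the case of one prescribed input. Theorem~\ref{thm:sin} complements them by treating the scalar loop with pure sinusoids, for almost every polynomial cost.

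Three ideas in the proofs come from earlier work. Polynomial inequalities were used to spread convergence from a thick set of parameters to all parameters by Ilyashenko \cite{Il} and P\'erez-Marco \cite{PM}. Small loops along which the linearization is controllable come from Coron's return method \cite{Coron} and from Sontag \cite{Sontag}. Resonances as obstructions to logarithms of formal maps go back to Lewis \cite{Lewis} and Sternberg \cite{Stern}. Our conclusion also resembles the theorems of Omori and de la Harpe \cite{OH} on Banach--Lie groups acting on finite-dimensional manifolds, although no group or norm is given here. The new step is Proposition~\ref{prop:spec}. It produces resonances of arbitrarily high order with inputs in one fixed ball, at points where the period map can still be varied freely.

\section{Preliminaries}\label{sec:prel}

\textbf{Assumptions.} Let $\g$ be the real Lie algebra generated by $b_0,\dots,b_m$, and put
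\[
\h=\R b_0+[\g,\g].
\]
This is an ideal of $\g$ of codimension at most $m$. The \emph{rank condition} holds at $x$ if $\{Y(x):Y\in\g\}=\R^n$. Fix $s\in\{0,1,\dots,\infty\}$. Assumptions A1--A2 hold throughout, and A3 is stated when needed.
\begin{enumerate}[label=A\arabic*.]
\item The fields $b_0,\dots,b_m$ are real analytic on a connected open set $\D\subset\R^n$. The drift $b_0$ may be zero.
\item The input $u=(u_1,\dots,u_m)$ belongs to the space $\U$ of $T$-periodic, zero-mean functions of class $C^s$, with the $C^s$ topology.
\item There are $X\in\h$ and $x^*\in\D$ with $X(x^*)=0$ such that $A=DX(x^*)$ satisfies one of the following:
\begin{enumerate}[label=(\alph*)]
\item $A$ is Hurwitz;
\item $A$ is invertible and the rank condition holds at $x^*$.
\end{enumerate}
\end{enumerate}

\textbf{The series.} In the time $\tau=\omega t$, system \eqref{eq:sys} becomes
\begin{equation}\label{eq:tau}
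\frac{dx}{d\tau}=f_\tau(x)=\sum_{i=0}^m v_i(\tau)b_i(x),
\end{equation}
with
\begin{equation}\label{eq:v}
v_0=\omega^{-1},\qquad v_i=\omega^{p_i-1}u_i\quad(i\ge1).
\end{equation}
We also use \eqref{eq:tau} for arbitrary continuous $v:[0,T]\to\C^{m+1}$, extending the $b_i$ holomorphically. Its flow from time $0$ is $\Phi^v_\tau$, and $P(v)=\Phi^v_T$. Regarding vector fields as derivations, define the formal series
\[
S(v)=\mathrm{Id}+\sum_{r\ge1}\int_{0<\tau_1<\dots<\tau_r<T}f_{\tau_1}\circ\dots\circ f_{\tau_r}\,d\tau_1\cdots d\tau_r,
\qquad \log S(v)=\sum_{r\ge1}\Lambda_r(v).
\]
For an analytic function $\phi$, the series $S(\epsilon v)\phi$ is the Taylor series in $\epsilon$ of $\phi\circ P(\epsilon v)$. The term $\Lambda_r(v)$ is a continuous homogeneous polynomial of degree $r$ in $v$, and it is a universal linear combination of brackets of length $r$ \cite{Chen,AG}. The terms of \eqref{eq:complete} are $L_r=(\omega/T)\Lambda_r(v)$, with $v$ as in \eqref{eq:v}.

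\begin{remark}
We have $L_1=b_0$ and $L_r\in[\g,\g]$ for $r\ge2$. Hence every truncation of \eqref{eq:complete} lies in $\h$, and so does its limit as $\omega\to\infty$, when there is one. In particular, A3 holds if a single design gives an LBS with an exponentially stable equilibrium. The closed formulas of \cite{PE} add the drift separately and list the brackets that do not contain it. Those terms form the series \eqref{eq:complete} of the system with $b_0=0$, which is also of the form considered here.
\end{remark}

\textbf{Differential geometric notations.} The time-$\sigma$ flow of $Y$ is $e^{\sigma Y}$. We write $g^*Y=(Dg)^{-1}(Y\circ g)$ and $\ad_YZ=[Y,Z]$. The Taylor series of $(e^{\sigma Y})^*Z$ in $\sigma$ is $\sum_l\sigma^l\ad_Y^lZ/l!$.

The $k$-jet (Taylor polynomial of degree $k$) of $Y$ at $x^*$ is $j^kY$. Let $\h_\C$ be the complexification of $\h$, and put $E_k=j^k\h_\C$. Let $\h^k$ be the space of homogeneous terms of degree $k$ of those elements of $\h_\C$ that vanish at $x^*$ to order at least $k$. Both spaces are finite-dimensional. By analyticity,
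\begin{equation}\label{eq:dim}
\dim\h=\sum_{k\ge0}\dim_\C\h^k .
\end{equation}

\textbf{Convergence notions.}
\begin{definition}
The series \eqref{eq:complete} \emph{converges near} $x^*$ if it converges uniformly on some ball of $\C^n$ centered at $x^*$. It \emph{diverges strongly at} $x$ if $\limsup_r|L_r(x)|^{1/r}=\infty$.
\end{definition}
A set is \emph{meager} if it is a countable union of nowhere dense sets. A property holds for \emph{generic} $u$ if it holds outside a meager subset of $\U$. By Baire's theorem, nonempty open subsets of $\U$ are not meager.

\textbf{Known facts.} We use the following standard results.
\begin{enumerate}[label=F\arabic*.]
\item \cite{Chen} The series $S(v)$ is invariant under increasing reparametrization of the path $\int_0^\tau v$. Concatenating paths multiplies their series, and reversing a path inverts its series.
\item \cite{AG,AS} Wherever the flows are defined,
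\begin{align}
(DP(v))^{-1}\partial_\kappa P(v+\kappa\eta)\big|_{\kappa=0}&=Y_v(\eta):=\sum_{i=0}^m\int_0^T\eta_i(\tau)(\Phi^v_\tau)^*b_i\,d\tau,\label{eq:var}\\
(De^{V})^{-1}\partial_\kappa e^{V+\kappa Z}\big|_{\kappa=0}&=\int_0^1(e^{\sigma V})^*Z\,d\sigma.\label{eq:dexp}
\end{align}
\item (The inequality of \cite{BG} combined with Bernstein's inequality.) Let $E\subset\R^d$ have positive Lebesgue measure and let $K\subset\C^d$ be bounded. There is $C$ such that $\sup_K|p|\le C^r\sup_E|p|$ for all $r\ge1$ and all polynomials $p$ of degree at most $r$, with scalar or vector values.
\item \cite[Chapters 5 and 8]{AS} If the rank condition holds at $x_0$, then for every $\delta>0$ there are indices $i_1,\dots,i_n$ such that $\sigma\mapsto e^{\sigma_nb_{i_n}}\circ\dots\circ e^{\sigma_1b_{i_1}}(x_0)$ has rank $n$ at some real $\sigma$ with $|\sigma|<\delta$. If the rank condition holds everywhere, any two points of $\D$ are joined by a finite composition of flows $e^{\sigma b_i}$, $\sigma\in\R$.
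\end{enumerate}

\section{An obstruction to complete averaging via chronological calculus}\label{sec:obs}

Let $\W$ be the space of smooth functions $v:[0,T]\to\C^{m+1}$ with compact support in $(0,T)$ such that $\int_0^Tv_i\,d\tau=0$ for $i\ge1$. The component $v_0$ has no mean constraint. For $v\in\W$, every $\Lambda_r(v)$ lies in $\h_\C$.

We first show that convergence for a nonmeager set of real inputs gives a bound for all inputs in $\W$. In particular, the drift may then be switched off or run backward.

\begin{lemma}\label{lem:baire}
Fix $\omega>0$. Let $K$ be a point of $\D$, or a closed complex ball centered in $\D$ near which the $b_i$ are holomorphic. Suppose that the set of $u\in\U$ with $\sup_r\sup_K|L_r|^{1/r}<\infty$ is not meager. Then there are $M$ and a finite $s'$ such that
\begin{equation}\label{eq:bound}
\sup_K|\Lambda_r(v)|\le(M\|v\|)^r\qquad(r\ge1,\ v\in\W),
\end{equation}
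where $\|v\|=\max_{l\le s'}\sup_\tau|v^{(l)}(\tau)|$.
\end{lemma}

\begin{proof}
For each positive integer $M_0$, consider the set of $u$ such that $\sup_K|\Lambda_r(v)|\le M_0^r$ for all $r$, with $v$ given by \eqref{eq:v}. These sets are closed, so one of them has interior. It contains a $C^{s'}$ neighborhood in $\U$ of a smooth input $u^\circ$, for some finite $s'\le s$. Let $v^\circ$ correspond to $u^\circ$.

Let $w\in\W$ be real and small, and put $v=v^\circ+w$, so that $v_0>0$. Define
\[
c=\frac\omega T\int_0^Tv_0,\qquad \theta(\tau)=\frac\omega c\int_0^\tau v_0,\qquad \hat v(\theta(\tau))=\frac{v(\tau)}{\omega v_0(\tau)} .
\]
Then $\theta$ is a smooth diffeomorphism of $\R/T\mathbb Z$. Moreover $\hat v_0=1/\omega$, and $\hat v_i$ has zero mean for $i\ge1$. Thus $\hat v$ has the form \eqref{eq:v}, and $\hat v\to v^\circ$ in $C^{s'}$ as $\|w\|\to0$. By F1, $\Lambda_r(v)=c^r\Lambda_r(\hat v)$. Hence there is $\delta>0$ such that
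\[
\sup_K|\Lambda_r(v^\circ+w)|\le(2M_0)^r\qquad\text{for real $w\in\W$ with }\|w\|\le2\delta .
\]

Now let $w=w'+\mathrm iw''\in\W$, with $w',w''$ real and $\|w\|\le\delta$. For $x\in K$, the polynomial
\[
p(a,a')=\Lambda_r(v^\circ+aw'+a'w'')(x)
\]
has degree at most $r$ and is bounded by $(2M_0)^r$ on $[-1,1]^2$. By F3, $|p(z,\mathrm iz)|\le(2CM_0)^r$ for $|z|\le1$, with an absolute constant $C$. The coefficient of $z^r$ in $p(z,\mathrm iz)$ is $\Lambda_r(w)(x)$. Cauchy's estimate and homogeneity give \eqref{eq:bound}.
\end{proof}

Next, the rank condition spreads such a bound from a point to a neighborhood.

\begin{lemma}\label{lem:point}
Suppose that the rank condition holds at $x_0$ and that \eqref{eq:bound} holds with $K=\{x_0\}$. Then \eqref{eq:bound} holds, with another $M$, on a complex ball centered at $x_0$.
\end{lemma}

\begin{proof}
For indices $i_1,\dots,i_{2n}$ and small $\sigma\in\C^{2n}$, put $g_\sigma=e^{\sigma_{2n}b_{i_{2n}}}\circ\dots\circ e^{\sigma_1b_{i_1}}$. Let $v\in\W$ with $\|v\|\le1$. Build an input $w$ from three consecutive pieces:
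\begin{itemize}
\item on $(0,T/3)$, fixed disjoint bumps of integral one, multiplied by the $\sigma_l$, which produce $g_\sigma$;
\item on $(T/3,2T/3)$, the input $3\epsilon v(3\tau-T)$;
\item on $(2T/3,T)$, the first piece reversed.
\end{itemize}
Then $w\in\W$, it is linear in $(\sigma,\epsilon)$, and $\|w\|\le C\max(|\sigma|,|\epsilon|)$. The constant $C$ depends neither on $v$ nor on the indices. By F1, as formal series in $(\sigma,\epsilon)$,
\[
\sum_r\Lambda_r(w)(x_0)=\sum_r\epsilon^r\big(g_\sigma^*\Lambda_r(v)\big)(x_0).
\]
Take $\delta\le1/(2CM)$ so small that $g_\sigma$ is holomorphic near $x_0$ for $|\sigma|\le\delta$. The left side converges and is bounded by $1$ for $|\sigma|,|\epsilon|\le\delta$. Cauchy's estimate in $\epsilon$ gives
\[
|\Lambda_r(v)(g_\sigma(x_0))|\le\|Dg_\sigma(x_0)\|\,\delta^{-r}\qquad(|\sigma|<\delta).
\]
Choose the first $n$ flows by F4, with sufficiently small times, and let the last $n$ flows undo them. At the resulting $\sigma^\circ$ we have $|\sigma^\circ|<\delta$ and $g_{\sigma^\circ}(x_0)=x_0$, and $\sigma\mapsto g_\sigma(x_0)$ is a submersion there. Its image therefore contains a complex ball centered at $x_0$.
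\end{proof}

The next lemma is a version of the return method for jets, with zero-mean variations.

\begin{lemma}\label{lem:loop}
Let $x^*\in\D$, $k\ge1$, $\rho>0$, and let $I\subset(0,T)$ be an open interval. There is $w\in\W$, supported in $I$, with $\|w\|<\rho$ and $S(w)=\mathrm{Id}$, such that every element of $E_k$ equals $j^kY_w(\eta)$ for some $\eta\in\W$ supported in $I$.
\end{lemma}

\begin{proof}
The space $E_k$ is spanned by $j^kb_0$ and the jets of finitely many brackets $Z=\ad_{b_{i_1}}\cdots\ad_{b_{i_q}}b_i$ with $q\ge1$. For such a bracket, $a\in\{0,1\}^q$ and small $\sigma>0$, put
\[
g_a=e^{\sigma a_qb_{i_q}}\circ\dots\circ e^{\sigma a_1b_{i_1}},\qquad c_a=(-1)^{q-|a|}\sigma^{-q},\qquad Z_\sigma=\sum_ac_a\,g_a^*b_i ,
\]
where $|a|=\sum_la_l$. This is a mixed difference quotient, so $j^kZ_\sigma\to j^kZ$ as $\sigma\to0$.

The jet $j^k(g_a^*b_i-b_i)$ is a convergent power series in $\sigma$ with coefficients in $E_k$. Since $\sum_ac_a=0$, it follows that $j^kZ_\sigma\in E_k$. Therefore $j^kb_0$ and the $j^kZ_\sigma$ still span $E_k$ when $\sigma$ is small.

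Let $w$ consist of one excursion for each pair $(Z,a)$, placed on disjoint subintervals of $I$. Each excursion produces $g_a$ with fixed bumps multiplied by $\sigma$, pauses, and then retraces its path. Then $S(w)=\mathrm{Id}$, and $\|w\|=O(\sigma)$ is less than $\rho$ for small $\sigma$.

During the pause of the excursion $(Z,a)$, the flow $\Phi_\tau^w$ equals $g_a$. For a given $Z$, let $\eta_i$ have a bump of integral $c_a$ in each of these pauses, and let the other components of $\eta$ vanish. Then $\eta\in\W$ because $\sum_ac_a=0$, and $Y_w(\eta)=Z_\sigma$. A bump of integral one in $\eta_0$, placed before the first excursion, gives $Y_w(\eta)=b_0$. The claim follows by linearity.
\end{proof}

We can now state the obstruction. Take coordinates centered at $x^*$. If $X\in\h$ vanishes at $x^*$ and $A=DX(x^*)$, then the bracket $\ad_{Ax}$ with the linear field $Ax$ maps each $\h^k$ into itself.

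\begin{proposition}\label{prop:spec}
Suppose that \eqref{eq:bound} holds on a complex ball $B$ centered at $x^*\in\D$. Let $X\in\h$ vanish at $x^*$, and put $A=DX(x^*)$. Then there is $R$ such that, for all $k\ge0$, every eigenvalue of $\ad_{Ax}$ on $\h^k$ has modulus at most $R$.
\end{proposition}

\begin{proof}
\emph{Step 1: the sum is a logarithm.} Let $B'$ be the concentric ball of half the radius. Choose $\rho>0$ so small that, for $v\in\W$ with $\|v\|<\rho$, the series $\Lambda(v)=\sum_r\Lambda_r(v)$ converges on $B$, and the flows defining $P(v)$ and $e^{\Lambda(v)}$ keep $B'$ inside $B$. These objects are holomorphic in $v$ on every finite-dimensional subspace of $\W$. The maps $P(\epsilon v)$ and $e^{\Lambda(\epsilon v)}$ have the same Taylor series in $\epsilon$. Hence $P(v)=e^{\Lambda(v)}$ on $B'$. By \eqref{eq:var} and \eqref{eq:dexp},
\begin{equation}\label{eq:key}
Y_v(\eta)=\int_0^1(e^{\sigma\Lambda(v)})^*\big(d\Lambda(v)\eta\big)\,d\sigma\qquad(\|v\|<\rho,\ \eta\in\W).
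\end{equation}
For every $k$, the $k$-jets of $\Lambda(v)$ and $d\Lambda(v)\eta$ lie in $E_k$, since $E_k$ is finite-dimensional and contains the jets of all the $\Lambda_r$.

\emph{Step 2: prescribing the linear part.} Apply Lemma~\ref{lem:loop} with $k=1$ and $I=(T/2,T)$, obtaining $w^1$. As $\Lambda(w^1)=0$, equation \eqref{eq:key} gives $d\Lambda(w^1)\eta=Y_{w^1}(\eta)$. Thus $v\mapsto j^1\Lambda(v)\in E_1$ is a submersion at $w^1$, on a finite-dimensional affine space of inputs supported in $I$. By the implicit function theorem there are $\zeta_0>0$ and inputs $v^\zeta\in\W$, supported in $(T/2,T)$, such that
\[
\|v^\zeta\|<\rho,\qquad j^1\Lambda(v^\zeta)=\zeta\,j^1X\qquad(\zeta\in\C,\ |\zeta|<\zeta_0).
\]
We show that $R=2\pi/\zeta_0$ has the required property.

\emph{Step 3: producing a resonance.} Suppose that $\ad_{Ax}$ has an eigenvalue $\mu$ on some $\h^l$ with $|\mu|>R$. Fix $k\ge\max(l,1)$, and put $\zeta=2\pi\mathrm i/\mu$ and $V=\Lambda(v^\zeta)$.

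Since $V(x^*)=0$, the jet $j^k[V,Z]$ depends only on $j^kZ$ and $j^{k+1}V$. As $j^{k+1}V\in E_{k+1}$, the operator $\ad_V$ maps $E_k$ into itself. It preserves the filtration of $E_k$ by order of vanishing. On the successive quotients $\h^0,\dots,\h^k$ it acts as $\zeta\ad_{Ax}$. Therefore $2\pi\mathrm i$ is an eigenvalue of $\ad_V$ on $E_k$, and
\[
Q=\int_0^1e^{\sigma\ad_V}d\sigma:E_k\to E_k
\]
is not surjective.

\emph{Step 4: the contradiction.} Apply Lemma~\ref{lem:loop} with this $k$ and $I=(0,T/2)$, obtaining $w^2$. Put $v=w^2+v^\zeta$. The supports are disjoint, so $\|v\|<\rho$. By F1, $\Lambda(v)=V$. If $\eta$ is supported in $(0,T/2)$, then $Y_v(\eta)=Y_{w^2}(\eta)$, and the $k$-jets of these fields fill $E_k$. On the other hand, \eqref{eq:key} gives
\[
j^kY_v(\eta)=Q\,j^k\big(d\Lambda(v)\eta\big)\in Q(E_k)\ne E_k .
\]
This is a contradiction.
\end{proof}

\begin{remark}
The radius $\zeta_0$ is fixed using $1$-jets only. The loop $w^2$ may become very complicated as $k$ grows, but it can be made as small as we wish and it does not change the logarithm. This is why $R$ does not depend on $k$.
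\end{remark}

\begin{proposition}\label{prop:finite}
Let A3 hold, and suppose that all eigenvalues of $\ad_{Ax}$ on all the $\h^k$ have modulus at most $R$. Then $\dim\g<\infty$.
\end{proposition}

\begin{proof}
By \eqref{eq:dim}, it suffices to show that $\h^k=0$ for large $k$. Choose complex linear coordinates in which the semisimple part of $A$ is $\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The monomial field $x^\alpha e_j$ is a generalized eigenvector of $\ad_{Ax}$ with eigenvalue $\langle\alpha,\lambda\rangle-\lambda_j$, which we call its weight.

Under A3(a), the real parts of the weights with $|\alpha|=k$ tend to $-\infty$ uniformly as $k\to\infty$. Hence $\h^k=0$ for large $k$.

Under A3(b), each $e_i$ is the value at $x^*$ of an element of the complexification of $\g$. Since $\h$ is an ideal, taking the bracket with this element gives
\begin{equation}\label{eq:down}
\partial_i\h^k\subset\h^{k-1}\qquad(k\ge1).
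\end{equation}
Suppose $\h^k\ne0$, and take an eigenvector $Z\in\h^k$ with eigenvalue $\mu$. All its monomials have weight $\mu$. Choose one of them, $x^\alpha e_j$, and an index $i$ with $\alpha_i\ge k/n$. Then $\partial_i^{\alpha_i}Z$ is a nonzero element of $\h^{k-\alpha_i}$ whose monomials have weight $\mu-\alpha_i\lambda_i$. This number is therefore an eigenvalue as well. It follows that $(k/n)\min_i|\lambda_i|\le2R$, which bounds $k$.
\end{proof}

\section{The convergence criterion and application to extremum seeking}

\begin{theorem}\label{thm:main}
Let A1--A3 hold. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The Lie algebra $\g$ generated by $b_0,\dots,b_m$ is finite-dimensional.
\item There is $c>0$ such that \eqref{eq:complete} converges near $x^*$ whenever $\omega^{-1}+\sum_i\omega^{p_i-1}\sup|u_i|<c$.
\item For some $\omega>0$, the set of $u\in\U$ for which \eqref{eq:complete} converges near $x^*$ is not meager.
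\end{enumerate}
If the rank condition holds at every point of $\D$, they are also equivalent to the following statement.
\begin{enumerate}[label=(\roman*),start=4]
\item For some $\omega>0$ and some $x_0\in\D$, the set of $u\in\U$ with $\limsup_r|L_r(x_0)|^{1/r}<\infty$ is not meager.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is classical. By Ado's theorem, $\g$ has a faithful matrix representation $\chi$. The matrix $\chi(\Lambda_r(v))$ is the coefficient of $\epsilon^r$ in $\log G(T)$, where $G'=\epsilon G\chi(f_\tau)$ and $G(0)=I$. We have $\|G(T)-I\|<1$ when $|\epsilon|\int_0^T\|\chi(f_\tau)\|d\tau<\log2$. So for small $c$ the series converges in the finite-dimensional space $\g$, and hence near $x^*$.

Statement (ii) implies (iii) and (iv), because nonempty open sets are not meager.

Assume (iii). A countable union of meager sets is meager, so there is one complex ball centered at $x^*$ on which the series converges uniformly for a nonmeager set of inputs. Lemma~\ref{lem:baire} and Propositions~\ref{prop:spec} and~\ref{prop:finite} give (i).

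Finally, assume (iv) and the rank condition on $\D$. By Lemmas~\ref{lem:baire} and~\ref{lem:point}, \eqref{eq:bound} holds on a complex ball centered at $x_0$. It remains to verify A3(b) at $x_0$, since the two propositions then apply at that point.

For $Y\in\h$, the $1$-jet of $(e^{\sigma b_i})^*Y$ at a point $x$ is analytic in $\sigma$ as long as the flow exists. Its Taylor coefficients at $\sigma=0$ are jets of elements of $\h$. Hence it is itself the $1$-jet at $x$ of an element of $\h$, for every such $\sigma$. By F4, some composition $g$ of these flows maps $x_0$ to $x^*$. By induction on the number of flows, an element of $\h$ has the same $1$-jet at $x_0$ as $g^*X$. It vanishes at $x_0$, and its linear part is similar to $A$, which is invertible in both cases of A3.
\end{proof}

\begin{corollary}\label{cor:generic}
Let A1--A3 hold, let the rank condition hold on $\D$, and let $\dim\g=\infty$.
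\begin{enumerate}[label=(\alph*)]
\item For generic $u\in\U$, the series diverges strongly for all $(\omega,x)$ in a dense $G_\delta$ subset of $(0,\infty)\times\D$. If $b_0=0$ and the $p_i$ are equal, strong divergence at $x$ holds for all $\omega$ as soon as it holds for one.
\item Fix $\omega$, $x$ and any $u\in\U$, for instance a vector of sinusoids. For generic $u^\circ\in\U$, the series with input $u+\kappa u^\circ$ diverges strongly at $x$ for almost every $\kappa\in\R$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply the failure of (iv) to a countable dense set of pairs $(\omega,x)$. For each $u$, the set of pairs with strong divergence is a $G_\delta$, since the $L_r$ are continuous. If $b_0=0$ and all $p_i=p$, then $L_r$ is $\omega^{1-r(1-p)}$ times a field independent of $\omega$.

For (b), a generic $u^\circ$ gives strong divergence at $\kappa=1$. The term $L_r(x)$ is a polynomial of degree at most $r$ in $\kappa$. If strong divergence failed on a set of positive measure, then one bound $|L_r(x)|\le M^r$ would hold for all $r$ on a set of positive measure. By F3, a similar bound would hold at $\kappa=1$.
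\end{proof}

\subsection{Scope of the criterion and re-examination of literature works}

For scalar systems, the assumption on an equilibrium is not needed.

\begin{corollary}\label{cor:scalar}
Let $n=1$, let A1--A2 hold, and suppose that the $b_i$ have no common zero. Then statements (i)--(iv) of Theorem~\ref{thm:main} are equivalent for every $x^*\in\D$.
\end{corollary}

\begin{proof}
The proof that (i) implies the other statements does not use A3. If $\dim\g=\infty$, then $\h^k\ne0$ for some $k\ge1$, so $\h^1\neq0$ by \eqref{eq:down}. Taking real or imaginary parts gives an element of $\h$ with a simple zero at $x^*$. Thus A3(b) holds and Theorem~\ref{thm:main} applies.
\end{proof}

In higher dimensions, neither half of A3(b) suffices alone.

\medskip\noindent
\textbf{Example 1.} On $\R^2$, let $b_0=0$, $b_1=e_1$ and $b_2=\phi(x_1)e_2$, where $\phi(y)=1/(1+y^2)$. The rank condition holds everywhere. The algebra $\g$ contains all $\phi^{(k)}e_2$, so it is infinite-dimensional. For zero-mean inputs, the period map is the time-one map of
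\[
\Big(\int_0^Tv_2(\tau)\,\phi\Big(x_1+\int_0^\tau v_1\Big)d\tau\Big)e_2 .
\]
This field is holomorphic in small $v$, so (ii) holds. Here no element of $\h$ has a nondegenerate zero.

\medskip\noindent
\textbf{Example 2.} Identify $\R^4$ with the quaternions, and let $b_0=\mathbf ix$ and $b_1=|x|^2\mathbf jx$. The drift has a nondegenerate zero at the origin. Since $|x|^2$ is a first integral of both fields, $\ad_{b_1}^kb_0$ is a nonzero multiple of $|x|^{2k}\mathbf ix$ or $|x|^{2k}\mathbf kx$. Thus $\dim\g=\infty$. For the same reason, \eqref{eq:complete} is a matrix Magnus series with $|x|^2$ as a parameter, so (ii) holds at the origin. Here the rank condition fails, and no equilibrium is exponentially stable.

\begin{remark}
The stability statements of \cite{Sar,VB,MET,PE} that involve a logarithm of the period map are conditional on its existence. Under A1--A3 and for generic inputs, Theorem~\ref{thm:main} shows that summing \eqref{eq:complete} near $x^*$ supplies this logarithm only when $\dim\g<\infty$. In that case, by Ado's theorem, the computation is that of linear Floquet theory for a bilinear system. We do not claim that a logarithm cannot be obtained by other means at a given real frequency. Error estimates of finite order are unaffected, and so is the complete averaging asymptote of \cite{PE}, in which $\omega\to\infty$ at a fixed order.
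\end{remark}

\subsection{Application to extremum seeking}

Consider the basic ESC loop of \cite{DSEJ}, with general dithers and exponents:
\begin{equation}\label{eq:esc}
\dot x=\sum_{j=1}^n\Big(\omega^{p_j}u_j(\omega t)+\omega^{p_{n+j}}J(x)\,u_{n+j}(\omega t)\Big)e_j .
\end{equation}

\begin{corollary}\label{cor:esc}
Let $J$ be real analytic on $\D$, with a strict local minimum at $x^*$, possibly degenerate. Then \eqref{eq:esc} satisfies A3 and the rank condition on $\D$. Statements (i)--(iv) of Theorem~\ref{thm:main} hold if and only if $n=1$ and $J(x)-J(x^*)$ is one of
\begin{equation}\label{eq:three}
a(x-x^*)^2,\qquad a\big(1-\cos\beta(x-x^*)\big),\qquad a\big(\cosh\beta(x-x^*)-1\big),
\end{equation}
with $a,\beta>0$. For every other such cost, the conclusions of Corollary~\ref{cor:generic} hold.
\end{corollary}

\begin{proof}
Take $x^*=0$ and put $\phi=J-J(0)$. The algebra $\g$ is generated by the $e_j$ and the $\phi e_j$, so the rank condition holds. Let $F$ be the span of the derivatives $\partial^\alpha\phi$ with $|\alpha|\ge1$. Then $\psi e_j\in\h$ for all $\psi\in F$ and all $j$.

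We claim that every $1$-jet at $0$ is attained in $F$. Otherwise there is a nonzero pair $(c,e)\in\R\times\R^n$ with $c\psi(0)+\partial_e\psi(0)=0$ for all $\psi\in F$. The function $c\phi+\partial_e\phi$ then vanishes at $0$ together with all its derivatives, so it is identically zero. If $e=0$, this gives $\phi\equiv0$. If $e\neq0$, then $\phi$ vanishes near $0$ on the line $\R e$. Both conclusions contradict the strict minimum. Hence every linear field is the $1$-jet of an element of $\h$, and the choice $-x$ gives A3(a).

It remains to decide when $\dim\g<\infty$. In that case the orders of vanishing at $0$ of the nonzero elements of $\g$ are bounded.

Let $n\ge2$. Define the real spaces $\g^k$ of leading terms as we defined $\h^k$, so that $[\g^k,\g^l]\subset\g^{k+l-1}$. The leading term of $\phi$ has degree at least $2$. Differentiating it gives a nonzero quadratic form $q$ with $qe_j\in\g^2$ for all $j$. The space of forms with this property is invariant under all linear fields, because these lie in $\g^1$ and
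\[
[Bx,qe_j]=(Bx\cdot\nabla q)e_j-qBe_j .
\]
The action of $\mathfrak{gl}_n$ on quadratic forms is irreducible, so this space contains $x_1^2$. Now $[x_1^2e_1,x_1^ke_2]=kx_1^{k+1}e_2$ shows that $\g^k\ne0$ for all $k\ge2$. Thus $\dim\g=\infty$.

Let $n=1$ and $\dim\g<\infty$. If $Y\in\g$ vanishes to order $k\ge3$, then $[Y',Y]\in\g$ vanishes to order exactly $2k-2>k$. Hence the largest order is $2$, and the elements of order at least $2$ are the multiples of $\phi$. In particular,
\[
[\phi',\phi]=\phi'^2-\phi\phi''=c_0\phi
\]
for a constant $c_0$. Differentiation gives $\phi\phi'''=\phi'(\phi''-c_0)$, so $\phi''=c_0+c_1\phi$ for a constant $c_1$. Here $c_0=\phi''(0)>0$, and the solutions with $\phi(0)=\phi'(0)=0$ are those in \eqref{eq:three}. Conversely, these functions satisfy both identities, so $1,\phi',\phi$ span a Lie algebra.
\end{proof}

In particular, for $n\ge2$ complete averaging diverges for generic dithers even when $J(x)=|x|^2$.

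\medskip\noindent
\textbf{Example 3.} The filtered loop of \cite[Example 1]{PE} has state $(x,y)$, cost $J=-H(x-1)^4$, and fields
\[
b_0=h(J-y)e_2,\qquad b_1=(J-y)e_1,\qquad b_2=ae_1,
\]
with $H,h,a>0$. Repeated brackets with $b_2$ show that $(x-1)^le_1$ and $(x-1)^le_2$ lie in $\h$ for $0\le l\le3$. So the rank condition holds everywhere, and $X=b_0-(x-1)e_1$ satisfies A3(a) at $(1,0)$. The fields $(x-1)^2e_1$ and $(x-1)^3e_1$ generate an infinite-dimensional algebra. Therefore Corollary~\ref{cor:generic} applies to this loop.

\medskip
Pure sinusoids form a meager subset of $\U$, so they require a separate argument. The next theorem keeps the dithers fixed and varies the cost.

\begin{theorem}\label{thm:sin}
Consider the scalar loop
\begin{equation}\label{eq:sin}
\dot x=\sqrt\omega\,\big(\cos\omega t-J(x)\sin\omega t\big).
\end{equation}
If $J$ is a polynomial of degree at most $2$, then \eqref{eq:complete} converges near every point for all large $\omega$. If $d\ge3$, then for Lebesgue-almost every real polynomial $J$ of degree $d$ and almost every $x\in\R$, the series \eqref{eq:complete} diverges strongly at $x$ for every $\omega>0$.
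\end{theorem}

\noindent\textit{The proof of Theorem~\ref{thm:sin} is given in Appendix~\ref{sec:app}.}

\section{Conclusion}

We considered analytic control-affine systems for which some Lie bracket system has an exponentially stable equilibrium, or a nondegenerate one at which the rank condition holds. For these systems, complete averaging converges near the equilibrium, at some frequency and for a nonmeager set of inputs, exactly when the Lie algebra is finite-dimensional. For the basic ESC loop at a strict minimum, this leaves three families of costs in one variable. Outside the finite-dimensional case and for generic inputs, higher-order LBSs remain asymptotic approximations, but they do not converge near the equilibrium at a fixed frequency.

Two questions are left open. The first is to decide convergence for one prescribed system with one prescribed input, such as \eqref{eq:sin} with $J=x^4$. The second is to classify the convergent systems that violate A3, as those of Examples 1 and 2 do.

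\appendix
\section{Appendix: Proof of Theorem~\ref{thm:sin}}\label{sec:app}

If $\deg J\le2$, then $\g\subset\operatorname{span}\{1,x,x^2\}$. The implication (i)$\Rightarrow$(ii), which does not use A3, gives the first claim.

Let $d\ge3$. With $\epsilon=\omega^{-1/2}$ and $T=2\pi$, the loop reads $x'=\epsilon(\cos\tau-J(x)\sin\tau)$. Thus $\Lambda_r=\epsilon^r\ell_r(J)$, where $\ell_r(J)(x)$ is a polynomial of degree at most $r$ in the coefficients of $J$. We have
\[
\ell_1=0,\qquad \ell_2=-\pi J',\qquad \ell_r(J)(x)=\ell_r\big(J(\cdot+x)\big)(0).
\]
In particular, strong divergence does not depend on $\omega$.

\textbf{Reduction to a cubic perturbation.} Suppose that the claim fails. Translation preserves Lebesgue measure on the space of coefficients. By Fubini's theorem, there are $M$ and a set of positive measure on which $|\ell_r(J)(0)|\le M^r$ for all $r$. By F3, a bound of this type holds on every bounded set of complex polynomials of degree at most $d$. Using translation again, we see that
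\[
V=\sum_r\epsilon^r\ell_r(x^2+\kappa x^3)
\]
is holomorphic for $|x|<1$, $|\kappa|<1$ and small complex $\epsilon$. As in Step 1 of Proposition~\ref{prop:spec}, $e^V$ equals the period map $P$ for $|x|<1/2$ and small $\epsilon$. We show that this is impossible.

\textbf{The case $\kappa=0$.} The equation is solved by $x=p/q$, where
\[
p'=\epsilon q\cos\tau,\qquad q'=\epsilon p\sin\tau .
\]
The linear map $(p,q)(\tau)\mapsto(-p,q)(\tau+\pi)$ preserves the space of solutions. It has determinant $-1$, and on initial values it equals $\operatorname{diag}(-1,1)+O(\epsilon)$. Its eigenvalues are therefore $\nu=1+O(\epsilon)$ and $-1/\nu$, both holomorphic in $\epsilon$. Let $(p_1,q_1)$ and $(p_2,q_2)$ be the corresponding solutions, normalized by $q_1(0)=1$ and $p_2q_1-p_1q_2=1$. On bounded intervals, $p_1=O(\epsilon)$ and $q_1=1+O(\epsilon^2)$.

Put $y=p_1/q_1$ and $\varrho=q_2/q_1$. Then
\begin{gather}
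y(\tau+\pi)=-y(\tau),\qquad \varrho(\tau+\pi)=-\nu^{-2}\varrho(\tau),\qquad q_1(\tau+\pi)=\nu q_1(\tau),\label{eq:sym}\\
\varrho'=\epsilon q_1^{-2}\sin\tau,\qquad (q_1^{-2})'=-2y\varrho' .\label{eq:der}
\end{gather}
The solutions near $y$ are
\[
\Psi(\tau,\xi)=\frac{p_1+\xi p_2}{q_1+\xi q_2},\qquad \partial_\xi\Psi=\frac1{(q_1+\xi q_2)^2}.
\]
In the coordinate $\xi$ defined by $x=\Psi(0,\xi)$, the period map is $\xi\mapsto\nu^{-4}\xi$. The formula for $\ell_2$ gives $\nu^{-4}=1-2\pi\epsilon^2+O(\epsilon^3)$.

When $\nu^{-4}$ is not a root of unity, the only holomorphic fields invariant under this map are the multiples of $\xi\partial_\xi$. Hence, by continuity in $\epsilon$, we have $V|_{\kappa=0}=\log(\nu^{-4})\,\xi\partial_\xi$, with the principal logarithm.

By the open mapping theorem, for every large even integer $N$ there is a complex $\epsilon\ne0$ with $\nu^{-2}=e^{\pi\mathrm i/N}$, and these values of $\epsilon$ can be chosen to tend to $0$. Fix such a pair with $N$ large. Then $V|_{\kappa=0}=(2\pi\mathrm i/N)\,\xi\partial_\xi$.

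\textbf{The first variation in $\kappa$.} Differentiate $P=e^V$ at $\kappa=0$. By F2, in the coordinate $\xi$,
\begin{equation}\label{eq:first}
-\epsilon\int_0^{2\pi}\frac{(p_1+\xi p_2)^3}{q_1+\xi q_2}\sin\tau\,d\tau=\int_0^1(e^{\sigma V})^*\partial_\kappa V\,d\sigma .
\end{equation}
Let $l$ be a positive multiple of $N$. The coefficient of $\xi^{l+1}$ on the right contains the factor $\int_0^1e^{2\pi\mathrm i\sigma l/N}d\sigma$, so it vanishes.

On the left, write $p_1+\xi p_2=y(q_1+\xi q_2)+\xi/q_1$. The fraction in \eqref{eq:first} is then a polynomial of degree at most $2$ in $\xi$, plus $\xi^3q_1^{-4}/(1+\xi\varrho)$. Comparing coefficients of $\xi^{l+1}$ and integrating by parts twice with \eqref{eq:der}, we obtain
\[
0=\int_0^{2\pi}q_1^{-2}\varrho^{l-2}\varrho'\,d\tau
=\frac2{l-1}\int_0^{2\pi}y\varrho^{l-1}\varrho'\,d\tau
=-\frac2{l(l-1)}\int_0^{2\pi}y'\varrho^l\,d\tau .
\]
The boundary terms vanish by \eqref{eq:sym}, since $\nu^{-4l}=1$.

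If $l/N$ is odd, then $(-\nu^{-2})^l=-1$, because $N$ is even. In that case $y'\varrho^l$ is $\pi$-periodic, and therefore
\begin{equation}\label{eq:moment}
\int_{-\pi/2}^{\pi/2}y'\varrho^l\,d\tau=0\qquad(l=N,3N,5N,\dots).
\end{equation}

\textbf{The contradiction.} By \eqref{eq:der}, $\varrho(\pi)-\varrho(0)=\epsilon(2+O(\epsilon^2))$. Together with \eqref{eq:sym}, this gives $\varrho(0)=-\epsilon(1+O(\epsilon^2))$. Hence
\[
-\varrho/\epsilon=\cos\tau+O(\epsilon^2)\qquad\text{in }C^2[-\pi/2,\pi/2].
\]
Moreover, $\varrho'(0)=0$ exactly. For small $\epsilon$, the function $|\varrho|$ therefore attains its maximum on $[-\pi/2,\pi/2]$ only at $\tau=0$. The number $a=-\varrho''(0)/\varrho(0)=1+O(\epsilon^2)$ has positive real part, and $y'(0)=\epsilon$. With $N$ and $\epsilon$ fixed, Laplace's method gives
\[
\lim_{l\to\infty}\sqrt l\int_{-\pi/2}^{\pi/2}y'(\tau)\Big(\frac{\varrho(\tau)}{\varrho(0)}\Big)^ld\tau=\epsilon\sqrt{\frac{2\pi}a}\ne0 .
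\]
This contradicts \eqref{eq:moment} and completes the proof. \qed

\end{document}
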